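\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf $k$-Median Clustering via Noisy Counts:\\ How Far Can Private Initialization Be Improved?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The private HST initialization of Fan, Li and Li chooses $k$ centers in a general $n$-point metric of diameter $\triangle$ from one batch of noisy counts. It has multiplicative error $O(\log n)$ and additive error $O(\epsilon^{-1}k\triangle\log^2 n)$. We ask what other counts, other noise and other search rules can achieve, provided that each demand point is counted in only one round. For $\epsilon\le 1$, $\delta\le\epsilon/\sqrt n$ and large $n/k$, we prove that a constant multiplicative error $\gamma$ forces additive error $\Omega(\epsilon^{-1}k\triangle(n/k)^{1/(2\lfloor\gamma\rfloor)})$. The bound also holds for all pan-private algorithms. For $k=1$ and every non-integer $\gamma>1$ the exponent is exact: it is attained by a polynomial-time $(\epsilon,\delta)$-private local search with several rounds of counts. For $k=n^{o(1)}$ it is attained after adding $4$ to $\gamma$. At the additive error of HST initialization, the best multiplicative error is $\Theta(1+\log(n/k)/\log\log n)$, attained by one round of Laplace counts and an exhaustive search. Thus, for $k\le n^{0.99}$, the factor $O(\log n)$ can be improved by $\log\log n$ and no more.
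\end{abstract}

\section{Introduction}

In metric $k$-median clustering, one picks $k$ centers from a universe $U$ of $n$ points so that the demand points $D$ are close to them. In the private version, $U$ and its metric are public and $D$ must be protected. Privacy makes some additive loss unavoidable, so guarantees take the form
$$E[cost(F,D)]\le\gamma\, OPT_k(D)+\xi .$$
We call $\gamma$ the \textit{multiplicative error} and $\xi$ the \textit{additive error}. This paper studies the trade-off between them for algorithms that see $D$ only through noisy counts.

\vspace{0.1in}
\noindent\textbf{Private clustering in general metrics.}
Let $\triangle$ be the diameter of $U$. \citet{gupta} gave an $\epsilon$-differentially private (DP) local search with $\gamma=6$ and $\xi=O(\epsilon^{-1}k^2\triangle\log^2n)$, and a lower bound $\xi=\Omega(\epsilon^{-1}k\triangle\log(n/k))$. \citet{fan} improved the local search by starting it from centers found on a hierarchically well-separated tree (HST). Their initialization, DP-HST, adds Laplace noise to the number of demand points below each node of a random tree. Its stated guarantee is $\gamma=O(\log n)$ and $\xi=O(\epsilon^{-1}k\triangle\log^2n)$ (their Theorem 4.2). Improving on \citet{jones}, \citet{ghazi} obtained $\gamma=O(1)$ and $\xi=O(\epsilon^{-1}k\triangle\log(n|D|))$. All of these constant-factor algorithms run the exponential mechanism on the raw data.

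\vspace{0.1in}
\noindent\textbf{Clustering from noisy counts.}
DP-HST needs much less access to the data: each point is added to some counters and can then be forgotten. This is what makes counts suitable for streaming and distributed collection. In Euclidean space, noisy counts and sums underlie the tree algorithm of \citet{cohen}, and they suffice for constant $\gamma$ \citep{changetal,dupre}. One may therefore hope that better counters would remove the $\log n$ in general metrics too. We show that they cannot.

The closest lower bounds concern other problems. \citet{cheu} proved polynomial lower bounds for pan-private selection and related tasks, and we use their hybrid argument. \citet{asi} proved a selection lower bound for adaptive Gaussian sums. A step-shaped trade-off for metric $1$-median is known for a different resource, deterministic distance queries \citep{chang}. To our knowledge, no super-logarithmic dependence of $\xi$ on $n$ was known to be necessary for counts at every constant $\gamma$. Nor was a one-round method known with $\gamma=o(\log n)$ and polylogarithmic dependence on $n$ in all metrics.

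\vspace{0.1in}
\noindent\textbf{The main contributions} are as follows. A \textit{counting algorithm} may use many adaptive rounds, but counts each demand point in only one of them (Definition~\ref{def:count}).

\begin{itemize}
\item Let $\epsilon\le1$, $\delta\le\epsilon/\sqrt n$, let $\gamma\ge1$ be constant, and let $n/k$ be large. We construct a metric on which every $(\epsilon,\delta)$-private counting or pan-private algorithm has
$$\xi=\Omega\big(\epsilon^{-1}k\triangle\,(n/k)^{1/(2\lfloor\gamma\rfloor)}\big).$$
Theorem~\ref{thm:lower} also covers growing $\gamma$.

\item We give an $\epsilon$-DP one-round initialization with $\gamma=10t-5$ and $\xi=O(\epsilon^{-1}k\triangle(n/k)^{1/(2t)}\log n)$, for any integer $1\le t\le\log_2n$. It searches all $n^k$ center sets. Together with the lower bound, it shows that the best $\gamma$ at the additive error of DP-HST is $\Theta(1+\log(n/k)/\log\log n)$ (Corollary~\ref{cor:loglog}).

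\item We give a polynomial-time multi-round counting algorithm for $\delta>0$. For $k=1$ it matches the lower bound at every non-integer $\gamma>1$, up to factors polylogarithmic in $n|D|/\delta$. The optimal dependence on $n$ is thus $n^{1/2}$ for $1<\gamma<2$, $n^{1/4}$ for $2<\gamma<3$, $n^{1/6}$ for $3<\gamma<4$, and so on. For $k>1$ the algorithm loses an additive $4$ in $\gamma$ and a polynomial in $k$ in $\xi$ (Theorem~\ref{thm:search}).
\end{itemize}

\section{Background and Setup}

\subsection{Metric $k$-Median Clustering}

Let $(U,\rho)$ have $n\ge2$ points, minimum distance at least $1$ and diameter $\triangle$, and let $1\le k\le n$. The demand set $D$ is a multiset of points of $U$; Remark~\ref{rem:sets} treats ordinary sets. A center set is a tuple $F\in U^k$. We write
$$cost(F,D)=\sum_{x\in D}\rho(x,F),\qquad OPT_k(D)=\min_{F\in U^k}cost(F,D).$$
For $\gamma\ge1$, an algorithm is \textit{$(\gamma,\xi)$-accurate} if its expected cost on each $D$ is at most $\gamma OPT_k(D)+\xi$.

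\subsection{Differential Privacy and Noisy Counts}

Two random variables are \textit{$(\epsilon,\delta)$-close} if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\epsilon,\delta)$-DP if adding one demand point leaves its output $(\epsilon,\delta)$-close. It is $\epsilon$-DP if $\delta=0$.

\begin{definition}[Counting algorithm]\label{def:count}
A noisy count consists of a vector-valued map $\phi$ on $U$ and a random vector $Z$ such that $Z$ and $Z+\phi(x)$ are $(\epsilon,\delta)$-close for all $x\in U$. On a multiset $X$ it returns $Z+\sum_{x\in X}\phi(x)$, with $Z$ drawn afresh.

In an $R$-round $(\epsilon,\delta)$-private counting algorithm, each demand point is assigned independently to a uniformly random round. In each round the algorithm chooses a noisy count, using its coins and the earlier answers, and receives its value on the points of that round. The output is any function of the coins and the answers.
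\end{definition}

Such an algorithm is $(\epsilon,\delta)$-DP, because a point affects only its own round. DP-HST has $R=1$: the coins determine the tree, and $\phi(x)$ indicates the ancestors of $x$. We prove the lower bound for a larger class.

\begin{definition}[Private memory]
A streaming algorithm knows the length of the stream and starts from a random state $s_0$. It computes $s_i$ from $s_{i-1}$, the item $x_i$ and fresh coins, and it computes its output from the last state. It has $(\epsilon,\delta)$-private memory if, for each $i$, replacing one item leaves $s_i$ $(\epsilon,\delta)$-close. Accuracy is required only when $D$ arrives in uniformly random order.
\end{definition}

Pan-private algorithms \citep{dworkpan,amin} have private memory by definition. So do sequentially interactive local protocols, whose state is the transcript.

\begin{lemma}[Simulation]\label{lem:sim}
For $\epsilon\le1$, every $(\epsilon,\delta)$-private counting algorithm can be simulated by an algorithm with $(2\epsilon,4\delta)$-private memory.
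\end{lemma}

Proofs not given in the main text are in Appendix~\ref{app:proofs}. Throughout, $t\ge1$ is an integer and
$$d=(n/k)^{1/t}.$$

\section{Lower Bound via Expander Graphs}

Expanders are the classical obstruction to tree embeddings \citep{bartal}. We show that they obstruct all counts. Take an expander of degree somewhat below $d$, and draw each of $k$ clusters from the neighbors of a hidden vertex. The optimum pays at most $1$ per point. Centers that are unrelated to the hidden vertices are at distance at least $t+1$ from most points. The next lemma shows that a private memory learns almost nothing about a hidden vertex until it has seen about $\sqrt d/\epsilon$ of its neighbors.

Call a regular graph on $U$ a \textit{$\lambda$-expander} if all eigenvalues of its random walk matrix, except the top one, have absolute value at most $\lambda$.

\begin{lemma}[Hidden center]\label{lem:hidden}
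Consider an algorithm with $(\epsilon,\delta)$-private memory, where $\epsilon\le2$. Fix all but $m$ positions of the stream. Let $c$ be a uniform vertex of a $\lambda$-expander, fill the $m$ positions with independent uniform neighbors of $c$, and let $F$ be the output. Then $(c,F)$ is within total variation distance $m(\epsilon\lambda+2\delta)$ of a pair $(c,F_0)$ in which $F_0$ is independent of $c$.
\end{lemma}

Applying the lemma to one cluster at a time gives the main result.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\kappa\le1/2$, $0<\epsilon\le1$, $0\le\delta\le\epsilon/\sqrt n$ and $(n/k)^{1/t}\ge C_0\kappa^{-3}$. There is an $n$-point metric with diameter $\triangle=t+1$ on which the following holds. Suppose that an $(\epsilon,\delta)$-private counting algorithm, or an algorithm with $(\epsilon,\delta)$-private memory, is $(\gamma,\xi)$-accurate for $|D|\le\sqrt{nk}/\epsilon$. If $\gamma\le(1-\kappa)(t+1)$, then
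$$\xi\ \ge\ c_0\,\kappa^{5/2}\,\epsilon^{-1}k\triangle\,(n/k)^{1/(2t)} .$$
\end{theorem}

For constant $\gamma$, the choice $t=\lfloor\gamma\rfloor$ and $\kappa=1-\gamma/(t+1)$ gives the bound in the introduction. We can also fix $\xi$ and bound $\gamma$.

\begin{corollary}\label{cor:ratio}
Let $\epsilon,\delta$ be as above and $K\ge2$. If an algorithm of either kind is $(\gamma,K\epsilon^{-1}k\triangle)$-accurate on all $n$-point metrics, then $\gamma=\Omega(1+\log(n/k)/\log K)$.
\end{corollary}

\begin{proof}
Let $t=\lfloor\ln(n/k)/\ln(CK^2)\rfloor$ for a large constant $C$. If $t\ge1$, then $(n/k)^{1/t}\ge CK^2$, and Theorem~\ref{thm:lower} with $\kappa=1/2$ forces $\gamma>(t+1)/2$. If $t=0$, use $\gamma\ge1$.
\end{proof}

\begin{remark}
In this proof $\gamma>\triangle/2$, and the minimum distance is $1$. Hence the factor $O(\log\triangle)$, which \citet{fan} state for non-private HST initialization, is out of reach for counting algorithms with $K$ polylogarithmic in $n$.
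\end{remark}

\begin{remark}\label{rem:sets}
Suppose that accuracy is promised only when $D$ has no repeated point, as in \citet{fan}. Then Theorem~\ref{thm:lower} still holds, with the factor $\epsilon^{-1}$ in its conclusion replaced by $1$. See Appendix~\ref{app:lower}.
\end{remark}

\section{Initialization with One Round of Counts}

We now show that Corollary~\ref{cor:ratio} is tight for $K\ge\ln^2n$, already with the kind of access that DP-HST uses.

\subsection{Landmarks and Bunches}

In place of a tree we use the landmarks of the distance oracle of \citet{tz}. Let $A_0=U$. For $0\le i\le t-2$, form $A_{i+1}$ by keeping each point of $A_i$ independently with probability $1/d$. For $i<t$, let $p_i(x)$ be a point of $A_i$ nearest to $x$, and let $r_i(x)=\rho(x,A_i)$. Set $r_t(x)=\infty$. The \textit{bunch} of $x$ is
$$B(x)=\bigcup_{i<t}B_i(x),\qquad B_i(x)=\{w\in A_i:\rho(x,w)<r_{i+1}(x)\}.$$
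In particular $B_{t-1}(x)=A_{t-1}$. Write $B(F)=\bigcup_{c\in F}B(c)$ and $b=\lceil 8kd\ln(2n)\rceil$.

\begin{lemma}[Bunch size]\label{lem:bunch}
For $t\le\log_2n$, one can find in expected polynomial time landmarks such that $A_{t-1}\ne\emptyset$ and $|B(F)|\le b$ for all $F\in U^k$.
\end{lemma}

We fix such landmarks from now on. They do not depend on $D$.

\subsection{Initialization Algorithm}

For a radius $s\ge0$, let $\pi_s(x)=p_i(x)$ for the unique $i$ with $r_i(x)\le s<r_{i+1}(x)$. Thus $\rho(x,\pi_s(x))\le s$. The tree embedding of \citet{frt} draws a radius at random. We instead let every point spread its weight over all radii.

Let $\ell_j=2^{-j}\triangle$, and let $J$ be the least index with $\ell_J\le1/4$. The intervals $I_j=[\ell_{j+1},\ell_j)$ for $0\le j<J$ and $I_J=[0,\ell_J)$ partition $[0,\triangle)$. Define the counters
$$H_{w,j}=\sum_{x\in D}\mathrm{length}\{s\in I_j:\pi_s(x)=w\}.$$
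A center set $F$ \textit{covers} $(w,j)$ if $w\in B(F)$ and $\rho(w,F)\le2\ell_j$. It covers at most $b$ counters per level, which keeps its total noise small.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$U$, $D$, $k$, $t$, $\epsilon$}
\For{each $w\in U$ and $0\le j\le J$}{
$\hat H_{w,j}\gets H_{w,j}+Lap(\sigma_j)$, with scale $\sigma_j=4\cdot2^{-j/2}\triangle/\epsilon$\;}
\KwOut{$F\in U^k$ maximizing the sum of $\hat H_{w,j}$ over the counters that it covers}
\caption{Landmark initialization}\label{alg:init}
\end{algorithm}

\subsection{Approximation Error}

Let $u(F)$ be the sum of $H_{w,j}$ over the counters that $F$ does not cover.

\begin{lemma}[Uncovered weight]\label{lem:uncovered}
For all $F\in U^k$, $\ cost(F,D)/5\le u(F)\le(2t-1)\,cost(F,D)$.
\end{lemma}

\begin{theorem}\label{thm:init}
For $t\le\log_2n$, Algorithm~\ref{alg:init} is a one-round $(\epsilon,0)$-private counting algorithm, and
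$$E[cost(F,D)]\le(10t-5)\,OPT_k(D)+O\big(\epsilon^{-1}k\triangle(n/k)^{1/(2t)}\log n\big).$$
\end{theorem}

\begin{corollary}\label{cor:loglog}
Let $n$ be large, $\epsilon\le1$, $\delta\le\epsilon/\sqrt n$ and $K\ge\ln^2n$. Among counting algorithms with additive error $K\epsilon^{-1}k\triangle$ on all $n$-point metrics, the best multiplicative error is $\Theta(1+\log(n/k)/\log K)$. It is attained with one round and $\delta=0$.
\end{corollary}

\begin{proof}
Take $t=1+\lfloor2\ln(n/k)/\ln K\rfloor$, which is at most $\log_2n$ for large $n$. Then $\sqrt d\,\ln n\le K^{3/4}=o(K)$, so Theorem~\ref{thm:init} gives the upper bound. The lower bound is Corollary~\ref{cor:ratio}.
\end{proof}

DP-HST corresponds to $K=\Theta(\log^2n)$. Alternatively, $t=\lfloor\log_2n\rfloor$ keeps $\gamma=O(\log n)$ and lowers the additive error to $O(\epsilon^{-1}k\triangle\log n)$.

\section{Local Search with Noisy Counts}

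Theorem~\ref{thm:init} leaves a constant-factor gap in the exponent. To close it, we run a local search that evaluates only a shortlist of about $d$ candidate centers. The following variant of the query procedure of \citet{tz} tells us where good candidates lie.

\begin{lemma}[Hubs]\label{lem:hub}
For all $x,c\in U$ there is a point $w$, called their hub, with $\rho(w,c)\le(t-1)\rho(x,c)$ and such that, for some $i<t$, either $w=p_i(c)\in B(x)$ or $w=p_i(x)\in B(c)$.
\end{lemma}

Let $X$ be a multiset and $F$ the current centers. We weight each point by its current cost, as in \citet{arthur} and \citet{lattanzi}. The two kinds of hubs are counted by
$$g(w)=\sum_{x\in X:\ w\in B(x)}\rho(x,F),\qquad h(w)=\sum_{x\in X:\ w\in\{p_0(x),\dots,p_{t-1}(x)\}}\rho(x,F).$$
For a set $W$, let $h(W)=\sum_{w\in W}h(w)$. Call $S\subseteq U$ a \textit{$\tau$-shortlist} if it contains $F$ and
$$g(w)\le\tau\ \text{ for all }w\notin S,\qquad h(B(c)\setminus S)\le\tau\ \text{ for all }c\in U.$$
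For $t=1$ we also require $S=U$. Let $\gamma_0=t$ if $k=1$, and $\gamma_0=t+4$ otherwise.

\begin{lemma}[Swap]\label{lem:swap}
Let $S$ be a $\tau$-shortlist and $F^*\in U^k$. Replacing some entry of $F$ by some point of $S$ gives a center set $F'$ with
$$cost(F',X)\le\Big(1-\frac1k\Big)cost(F,X)+\frac{\gamma_0}{k}\,cost(F^*,X)+(t+1)\tau .$$
\end{lemma}

A point touches up to $b$ entries of $g$, and we read them one at a time. It touches only $t$ entries of $h$, and we read sums of up to $b$ of them. With Gaussian noise both errors scale as $\sqrt b$, which is the source of the exponent $1/(2t)$.

Let $N\ge2$ be a public bound on $|D|$, and let $0<\eta\le1$. For a small absolute constant $c_1$ and a large one $C_1$, set
$$\alpha=\frac{c_1\eta}{kt^2},\quad q=\Big\lceil\frac t\alpha\Big\rceil,\quad T=\lceil2k\ln N\rceil,\quad\nu=\frac{C_1\sqrt{\ln(2/\delta)}}{\epsilon},\quad\sigma=\nu\triangle\sqrt{3kqb}.$$

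\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$U$, $D$ split at random into rounds $X_1,\dots,X_{2T}$, $k$, $t$, $\eta$, $\epsilon$, $\delta$, $N$}
Start from any $F\in U^k$\;
\For{$i=1$ to $T$}{
On $X_{2i-1}$, release $\hat g=g+\mathcal N(0,\sigma^2I)$ and $\hat h=h+\mathcal N(0,t\nu^2\triangle^2I)$\;
$S_1\gets$ the $\min\{n,qb\}$ points with the largest $\hat g$; $\ S_2\gets\emptyset$\;
Repeat $q$ times: add to $S_2$ a bunch $B(c)$ maximizing $\hat h(B(c)\setminus S_2)$\;
$S\gets F\cup S_1\cup S_2$\;
For each swap $F'$ of an entry of $F$ with a point of $S$, release $cost(F',X_{2i})+\mathcal N(0,\sigma^2)$\;
$F\gets$ the swap with the smallest released value\;}
\KwOut{Center set $F$}
\caption{Shortlist local search}\label{alg:search}
\end{algorithm}

\begin{theorem}\label{thm:search}
Let $t\le\log_2n$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Algorithm~\ref{alg:search} is an $(\epsilon,\delta)$-private counting algorithm with $O(k\log N)$ rounds and expected time $\mathrm{poly}(n,N,1/\eta)$. For $|D|\le N$,
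$$E[cost(F,D)]\le(\gamma_0+\eta)\,OPT_k(D)+O\big(\epsilon^{-1}\eta^{-1}k^4t^4\triangle\,(n/k)^{1/(2t)}\log^3(nN/\delta)\big).$$
\end{theorem}

Choosing $t$ so that $\gamma_0=\lfloor\gamma\rfloor$, taking $\eta=\gamma-\lfloor\gamma\rfloor$, and comparing with Theorem~\ref{thm:lower}, we obtain the following.

\begin{corollary}[Exact exponent]
Fix a non-integer $\gamma>1$, $\epsilon\in(0,1]$ and $a\ge1$. Let $\delta=n^{-a}$, $|D|\le n$ and $n\to\infty$. Let $\xi^*$ be the infimum of the values $\xi/\triangle$ that $(\gamma,\xi)$-accurate counting algorithms can guarantee on all $n$-point metrics. If $k=1$, then
$$\Omega\big(n^{1/(2\lfloor\gamma\rfloor)}\big)\le\xi^*\le O\big(n^{1/(2\lfloor\gamma\rfloor)}\log^3n\big).$$
If $k=n^{o(1)}$ and $\gamma>5$, then $\Omega(n^{1/(2\lfloor\gamma\rfloor)})\le\xi^*\le n^{1/(2\lfloor\gamma\rfloor-8)+o(1)}$.
\end{corollary}

\section{Conclusion}

For $k\le n^{0.99}$, all but a $\log\log n$ factor of the multiplicative error of DP-HST is forced by its use of noisy counts and its additive error. A constant multiplicative error costs a power of $n/k$, and we found that power exactly for $k=1$ and non-integer $\gamma$.

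Several questions remain. We do not know whether the shift by $4$ for $k>1$ is necessary, or whether the exact exponent can be reached in one round or with $\delta=0$. Our lower bound does not cover algorithms that query the same demand point in several adaptive rounds. It is false for general centrally private algorithms \citep{gupta,ghazi}, and we leave open the case of adaptive Gaussian sums that reuse the data.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sim}}

\begin{proof}
Draw the sizes of the rounds from the multinomial distribution, and use consecutive segments of the stream as the rounds. Under a random order this gives the assignment of Definition~\ref{def:count}. The state holds the sizes, the coins of the counting algorithm, the finished answers and one running sum. The running sum starts at the noise $Z$ of the current round, and $Z$ is not stored separately.

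Fix the sizes and the coins, and replace an item $x$ by $x'$. Earlier rounds are unaffected, so condition on their answers. The sum of the affected round is a common shift of $Z+\phi(x)$ or of $Z+\phi(x')$. Both are $(\epsilon,\delta)$-close to $Z$, so they are $(2\epsilon,(1+e^\epsilon)\delta)$-close to each other. The rest of the state is computed from this sum, unchanged items and fresh noise. Finally, $1+e^\epsilon\le4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}

\begin{proof}
We follow the hybrid argument of \citet{cheu}. In experiment $l\in\{0,\dots,m\}$, the first $l$ free positions receive independent uniform points of $U$, and the others receive neighbors of $c$. Experiment $0$ is the real one. In experiment $m$ the output is independent of $c$.

Compare experiments $l-1$ and $l$, and let $i$ be the $l$-th free position. In both, $s_{i-1}$ has the same law and is independent of $c$. After position $i$, both apply the same random process to $(c,s_i)$. It therefore suffices to bound the distance between the two laws of $(c,s_i)$.

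Let $f_x$ be the density of $s_i$ given $x_i=x$, with respect to a common measure. These laws are pairwise $(\epsilon,\delta)$-close, since closeness is preserved by averaging over the earlier items. The distance in question is
\begin{equation}\label{eq:tv}
\frac12\int E_c\big|E_{x\sim c}f_x(s)-E_{x\in U}f_x(s)\big|\,ds,
\end{equation}
where $x\sim c$ is a uniform neighbor. Fix one of the densities and call it $f$. Let $\tilde f_x(s)$ be $f_x(s)$ clipped to $[e^{-\epsilon}f(s),e^{\epsilon}f(s)]$. Closeness gives
$$\int|f_x-\tilde f_x|=\int(f_x-e^\epsilon f)_++\int(e^{-\epsilon}f-f_x)_+\le2\delta .$$
So replacing every $f_x$ by $\tilde f_x$ changes \eqref{eq:tv} by at most $2\delta$. For fixed $s$, the function $x\mapsto\tilde f_x(s)$ has standard deviation at most $f(s)\sinh\epsilon$. By Cauchy--Schwarz and the eigenvalue bound, the new integrand is at most $\lambda f(s)\sinh\epsilon\le2\epsilon\lambda f(s)$. Hence \eqref{eq:tv} is at most $\epsilon\lambda+2\delta$. Summing over $l$ proves the lemma.
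\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Remark~\ref{rem:sets}}\label{app:lower}

We use the following consequence of Theorem A of \citet{ty} and, for small degrees, of \citet{broder}. There is an absolute constant $C_2\ge1$ such that, for all large $n$ and all even $d_0$ with $4\le d_0\le n/2$, some simple $d_0$-regular graph on $n$ vertices is a $(C_2/\sqrt{d_0})$-expander.

\begin{proof}
By Lemma~\ref{lem:sim}, in both cases we may assume that the algorithm has $(2\epsilon,4\delta)$-private memory.

\textbf{The metric.} Let $d_0$ be the largest even integer that is at most $\kappa d/100$. Put
$$\lambda=\frac{C_2}{\sqrt{d_0}},\qquad m=\Big\lfloor\frac{\kappa}{500\,\epsilon\lambda}\Big\rfloor .$$
For large $C_0$ we have $d_0\ge\kappa d/200\ge C_0/(200\kappa^2)$. So a $d_0$-regular $\lambda$-expander on $U$ exists, $m\ge1$, and $m=\Omega(\kappa^{3/2}\sqrt d/\epsilon)$. Moreover,
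$$kd_0^t\le\kappa n/100,\qquad\delta\le\epsilon\lambda\le\kappa/500,\qquad km\le\sqrt{nk}/\epsilon .$$
Let $\rho$ be the shortest path distance truncated at $t+1$. A ball of radius $t$ has at most $2d_0^t$ points. Hence any $k$ centers are within distance $t$ of at most a $\kappa/50$ fraction of $U$. In particular $\triangle=t+1$.

\textbf{The demand set.} Draw independent uniform vertices $c_1,\dots,c_k$. Split $km$ stream positions uniformly at random into $k$ blocks of size $m$, and fill block $j$ with independent uniform neighbors of $c_j$. The stream is exchangeable, so given the multiset $D$ its order is uniform. Also $OPT_k(D)\le km$.

\textbf{The cost.} Fix $j$, and condition on the split and on the contents of the other blocks. Let $x'$ be a fresh uniform neighbor of $c_j$. It is uniform on $U$, because the graph is regular. Lemma~\ref{lem:hidden} gives
$$Pr[\rho(x',F)\le t]\le\kappa/50+m(2\epsilon\lambda+8\delta)\le\kappa/25 .$$
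Let $x$ be the item at a given position of block $j$, and let $F'$ be the output when $x$ is replaced by $x'$. The pair $(x,F')$ has the same law as $(x',F)$. Apply the privacy of the last state for each value of the stream and of $x'$, and average. This gives
\begin{equation}\label{eq:near}
Pr[\rho(x,F)\le t]\le e^2Pr[\rho(x,F')\le t]+4\delta\le e^2\kappa/25+\kappa/125\le\kappa/3 .
\end{equation}
Therefore $E[cost(F,D)]\ge(1-\kappa/2)km\triangle$. Accuracy bounds the same quantity by $(1-\kappa)km\triangle+\xi$. Hence $\xi\ge\kappa km\triangle/2$, which is the claim.

\textbf{Distinct points.} For Remark~\ref{rem:sets}, run the argument with $\epsilon=1$, and condition the whole stream on having no repeated point. It remains exchangeable. Given the split and the other blocks, the law of $c_j$ and block $j$ is the original law, conditioned on two things: the block has no repetition, and it avoids the other blocks. Under the original law this fails with probability at most $m^2/d_0+km^2/n\le2m^2/d_0\le\kappa/6$. So \eqref{eq:near} holds with $\kappa/2$ in place of $\kappa/3$, and the conclusion follows as before.
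\end{proof}

\subsection{Proof of Lemma~\ref{lem:bunch}}

\begin{proof}
This is the sampling argument of \citet{tz}. Fix $c$ and $i\le t-2$, and condition on $A_0,\dots,A_i$. List $A_i$ by distance from $c$. All points of $B_i(c)$ precede the first point kept in $A_{i+1}$, so $Pr[|B_i(c)|\ge y]\le e^{-y/d}$ for $y\ge0$. The conditional expectation of $\exp(|B_i(c)|/(2d))$ is therefore at most $2$. It follows that
$$E\exp\Big(\sum_{i\le t-2}|B_i(c)|/(2d)\Big)\le2^t\le n .$$
By Markov's inequality and a union bound, with probability at least $3/4$ we have $\sum_{i\le t-2}|B_i(c)|\le4d\ln(2n)$ for all $c$.

The size of $A_{t-1}$ is binomial with mean $kd\ge1$. It exceeds $4kd$ with probability at most $1/4$, and is zero with probability at most $1/e$. All three good events hold together with probability above $1/8$. They can be checked, so we resample until they hold. Then $|B(F)|\le4kd\ln(2n)+4kd\le b$.
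\end{proof}

\subsection{Proof of Lemma~\ref{lem:uncovered}}

\begin{proof}
Fix $x\in D$, let $c$ be its nearest center in $F$, and let $o=\rho(x,c)$. Call $s\in I_j$ covered if $F$ covers $(\pi_s(x),j)$. The contribution of $x$ to $u(F)$ is the length of the set of uncovered radii in $[0,\triangle)$.

If $s\in I_j$ is covered, then $o\le s+2\ell_j$. For $j<J$ this gives $o\le5s$. For $j=J$ it gives $o<1$, so $o=0$. Hence every $s<o/5$ is uncovered.

Now let $s\in I_j$ be uncovered with $s\ge o$, and let $r_i(x)\le s<r_{i+1}(x)$. Since $\rho(p_i(x),c)\le2s\le2\ell_j$, we must have $p_i(x)\notin B_i(c)$. Then $i\le t-2$ and
$$r_{i+1}(x)\le o+r_{i+1}(c)\le o+\rho(c,p_i(x))\le r_i(x)+2o .$$
So the uncovered radii lie in $[0,o)$ and in at most $t-1$ intervals of length at most $2o$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:init}}

\begin{proof}
One point changes the counters of level $j$ by at most $\ell_j$ in total. The privacy loss is at most $\sum_j\ell_j/\sigma_j=(\epsilon/4)\sum_j2^{-j/2}<\epsilon$.

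Let $Z(F)$ be the total noise on the counters covered by $F$. Their squared scales sum to at most $b\sum_j\sigma_j^2\le2b\sigma_0^2$. A Laplace variable of scale $\sigma_j$ has moment generating function $(1-\mu^2\sigma_j^2)^{-1}\le e^{2\mu^2\sigma_j^2}$ when $\mu^2\sigma_j^2\le1/2$. The value $\mu=\sigma_0^{-1}\sqrt{k\ln n/(4b)}$ is in this range, so
$$E\max_FZ(F)\le\frac1\mu\ln\big(n^ke^{4\mu^2b\sigma_0^2}\big)=4\sigma_0\sqrt{bk\ln n}=O(\epsilon^{-1}k\triangle\sqrt d\log n).$$
Let $F$ be the output and let $F^*$ be optimal. The choice of $F$ gives $u(F)\le u(F^*)+Z(F)-Z(F^*)$, and $E[Z(F^*)]=0$. Take expectations and apply Lemma~\ref{lem:uncovered} to both sides.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hub}}

\begin{proof}
Let $o=\rho(x,c)$. Set $(y_i,z_i)=(c,x)$ if $t-1-i$ is even, and $(y_i,z_i)=(x,c)$ otherwise. Let $i$ be least with $p_i(y_i)\in B_i(z_i)$. It exists because $B_{t-1}(z_{t-1})=A_{t-1}$. For $l<i$,
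$$r_{l+1}(y_{l+1})=r_{l+1}(z_l)\le\rho(z_l,p_l(y_l))\le r_l(y_l)+o .$$
So $w=p_i(y_i)$ is within $io$ of $y_i$. If $t-1-i$ is even, then $y_i=c$ and $\rho(w,c)\le(t-1)o$. Otherwise $i\le t-2$, and $\rho(w,c)\le(i+1)o\le(t-1)o$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:swap}}

\begin{proof}
Write $F^*=(c_1,\dots,c_k)$, with clusters $X^1,\dots,X^k$ partitioning $X$. Let $o_x=\rho(x,F^*)$ and $a_x=\rho(x,F)$, and let $z_j$ be a point of $S$ nearest to $c_j$. We first show that
\begin{equation}\label{eq:cluster}
\sum_{x\in X^j}\rho(x,z_j)\le t\sum_{x\in X^j}o_x+(t+1)\tau .
\end{equation}
For $t=1$ we have $z_j=c_j$, so let $t\ge2$. If the hub of $x$ and $c_j$ lies in $S$, then $\rho(x,z_j)\le o_x+\rho(c_j,S)\le to_x$. Otherwise $F\subseteq S$ gives $\rho(x,z_j)\le2o_x+a_x\le to_x+a_x$. Each point of this second kind contributes $a_x$ either to $g(p_i(c_j))$ for some $p_i(c_j)\notin S$, or to $h(B(c_j)\setminus S)$. Their weights $a_x$ therefore sum to at most $(t+1)\tau$, which proves \eqref{eq:cluster}.

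Next we pair centers in the manner of \citet{arya}. Let $\psi(j)$ be the index of an entry of $F$ nearest to $c_j$. If $j$ is the only preimage of $\psi(j)$, put $e_j=\psi(j)$. If $v$ values of $j$ remain, they have at most $v/2$ images, so at least $v/2$ indices lie outside the range of $\psi$. Choose the remaining $e_j$ among these, using each at most twice. In all cases $e_j\ne\psi(j')$ for $j'\ne j$.

In swap $j$, replace entry $e_j$ by $z_j$, and serve $X^j$ from $z_j$. A point $x\in X^{j'}$ with $j'\ne j$ that was served by entry $e_j$ moves to entry $\psi(j')$. Its new distance is at most $o_x+\rho(c_{j'},F)\le a_x+2o_x$. A point moves in this way in at most two swaps, and never when $k=1$. By \eqref{eq:cluster}, the changes in cost of the $k$ swaps sum to at most
$$\gamma_0\,cost(F^*,X)-cost(F,X)+k(t+1)\tau .$$
The best swap does at least as well as the average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}

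\begin{proof}
\textbf{Privacy.} In an odd round, one point changes the vector $(g/\sqrt{3kqb},\,h/\sqrt t)/\triangle$ by at most $\sqrt2$ in Euclidean norm. In an even round there are at most $k|S|\le k(k+2qb)\le3kqb$ swaps. So one point changes their costs, divided by $\triangle\sqrt{3kqb}$, by at most $1$ in norm. After this scaling all noise has standard deviation $\nu$. For large $C_1$, each round is a noisy count by the Gaussian mechanism \citep[Theorem A.1]{dr}. The running time is immediate from the description.

\textbf{A good event.} Let $R=2T$ and $\theta=C_3\sigma\sqrt q\,\ln(nN)$ for a large constant $C_3$. We claim that, with probability at least $1-1/N$, the following hold in all rounds.
\begin{itemize}
\item[(i)] The noise is at most $\theta$ in absolute value on each $g(w)$, on each swap cost, and on $h(W)$ whenever $W$ is a bunch minus a union of fewer than $q$ bunches.
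\item[(ii)] For every $F\in U^k$ and $r\le R$, $\ |R\,cost(F,X_r)-cost(F,D)|\le\alpha\,cost(F,D)+R\theta$.
\end{itemize}
Part (i) concerns at most $T(n+kn+(n+1)^q)$ variables. Given the past, each is a centered Gaussian with standard deviation at most $\sigma$; for $h(W)$ this uses $|W|\le b$ and $t\le q$. In (ii), Bernstein's inequality bounds each failure probability by $2\exp(-\alpha\theta/(3\triangle))$. There are $Rn^k$ such events, and $\alpha\theta\ge C_3k\triangle\ln(nN)$ because $b\ge k$ and $\alpha q\ge1$. A union bound proves the claim. Since (ii) holds for all $F$, it applies to centers chosen adaptively. Assume (i) and (ii) from now on.

\textbf{The shortlist.} Consider one iteration. Let $X$ be its first sample and $M=cost(F,X)$. Then $g(U)\le bM$ and $h(U)\le tM$.

If $w\notin S_1$, then $|S_1|=qb$, so some $w'\in S_1$ has $g(w')\le M/q$. Hence $g(w)\le M/q+2\theta$.

Fix $c$. Each of the $q$ greedy steps adds new points of total $h$-weight at least $h(B(c)\setminus S)-2\theta$. These sets of points are disjoint, so $h(B(c)\setminus S)\le tM/q+2\theta$.

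For $t=1$ we have $b\ge n$, so $S=U$. In all cases $S$ is an $(\alpha M+2\theta)$-shortlist.

\textbf{Progress.} Write $OPT=OPT_k(D)$ and $Y=cost(F,D)\ge OPT$. Let $F'$ be the swap from Lemma~\ref{lem:swap}, with $F^*$ optimal for $D$. By (ii) and $\gamma_0\le5t$,
$$R\,cost(F',X)\le\Big(1-\frac1k\Big)Y+\frac{\gamma_0}kOPT+O(t)(\alpha Y+R\theta).$$
The first two terms sum to at most $6tY$. By (i), the chosen swap costs at most $2\theta$ more than $F'$ on the second sample. Let $Y^+$ be its cost on $D$. Three uses of (ii) give
$$Y^+\le\frac{(1+\alpha)\,cost(F',D)+4R\theta}{1-\alpha}\le\frac{1+\alpha}{(1-\alpha)^2}\,R\,cost(F',X)+O(R\theta).$$
Hence, for an absolute constant $C_4$,
$$Y^+\le\Big(1-\frac1k\Big)Y+\frac{\gamma_0}kOPT+C_4t(\alpha Y+R\theta).$$
Let $\beta=\eta/(10t)$, and take $c_1\le1/(10C_4)$, so that $C_4t\alpha\le\beta/k$. The coefficient of $Y$ is then at most $1-(1-\beta)/k$. The initial cost is at most $N\triangle$, so the final cost is at most
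$$N\triangle e^{-T/(2k)}+\frac{\gamma_0OPT+C_4tkR\theta}{1-\beta}\le\triangle+(\gamma_0+\eta)OPT+O(tkR\theta).$$
Failure of the good event adds at most $\triangle$ to the expectation. Substituting $R=O(k\log N)$, $q=O(kt^3/\eta)$ and $b=O(kd\log n)$ gives the stated bound.
\end{proof}

\section{Extending the Lower Bound to $k$-Means}

\begin{theorem}
Theorem~\ref{thm:lower} holds for the cost $\sum_{x\in D}\rho(x,F)^2$, with the condition $\gamma\le(1-\kappa)(t+1)^2$ and with $\triangle^2$ in place of $\triangle$ in the conclusion.
\end{theorem}

\begin{proof}
Use the instance of Appendix~\ref{app:lower}. The optimum is still at most $km$. By \eqref{eq:near}, the expected cost is at least $(1-\kappa/2)km\triangle^2$. Hence $\xi\ge\kappa km\triangle^2/2$.
\end{proof}

\end{document}
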